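\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\Mom}{\mathsf{MomSubGrad}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Subgradient Methods Beyond Weak Convexity:\\ Nearly Tight Dimension Dependence for Goldstein Stationarity Without Function Values}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how many gradients are needed to find a $(\delta,\varepsilon)$-Goldstein stationary point of a locally Lipschitz function on $\R^d$. Let $\Delta\ge\delta\varepsilon$ be a known bound on the initial gap, and let $L$ be a known bound on the gradients over a sublevel set. We give a randomized subgradient method with momentum that succeeds with probability $3/4$ after $\widetilde{\mathcal O}(\sqrt d\,L\Delta\,\delta^{-1}\varepsilon^{-2})$ gradients. It uses no function values, and its memory and work per iteration are $\mathcal O(d)$. The best earlier bounds known to us are $\mathcal O(L^2\Delta\,\delta^{-1}\varepsilon^{-3})$ and $\widetilde{\mathcal O}(d\,L\Delta\,\delta^{-1}\varepsilon^{-2})$, and the new bound improves on both when $1\ll d\ll L^2/\varepsilon^2$. We then show that every randomized algorithm that sees gradients but not function values needs $\widetilde\Omega(\min\{\sqrt d,L/\varepsilon\}\,L\Delta\,\delta^{-1}\varepsilon^{-2})$ queries, provided that $\Delta/(\delta\varepsilon)$ exceeds a universal constant and $\min\{d,L^2/\varepsilon^2\}$ exceeds a polylogarithmic threshold. In this range, the complexity of such algorithms is therefore determined up to logarithmic factors. For weakly convex functions, the same method drives the gradient of the Moreau envelope below $\varepsilon$ in $\widetilde{\mathcal O}(\sqrt d\,\varepsilon^{-3})$ iterations. The upper bounds come from a step size rule under which the accumulated error of the method is controlled by an entropy.
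\end{abstract}

\section{Introduction}

Let $f:\R^d\to\R$ be locally Lipschitz with $f^*:=\inf f>-\infty$. We consider the problem
\begin{equation}\label{eq:problem}
\min_{x\in\R^d}\ f(x),
\end{equation}
given an oracle $g$ that returns $g(x)=\nabla f(x)$ wherever $f$ is differentiable. Function values are not available. The goal is a \emph{$(\delta,\varepsilon)$-stationary point} in the sense of Goldstein \cite{Gol77}, that is, a point $x$ such that some convex combination of subgradients taken within distance $\delta$ of $x$ has norm at most $\varepsilon$.

\paragraph{The context and our goal.}
Li, Zhao, Zhu, and So \cite{LZZS} showed that the subgradient method does not need global Lipschitz continuity. For a weakly convex function with bounded sublevel sets, normalized steps of lengths $\beta_k$ keep the iterates in a sublevel set of the Moreau envelope. The $\mathcal O(\varepsilon^{-4})$ bound of \cite{DD19} then holds with the Lipschitz constant near that set. Both the boundedness and the rate come from one recursion, whose error $\sum_k\beta_k^2$ grows with every step.

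This leaves two questions. Can a step size rule control the trajectory without any form of convexity? And must the error grow with every step? The second question bears on the complexity of \eqref{eq:problem}. For an $L$-Lipschitz function with initial gap $\Delta$, the known bounds for $(\delta,\varepsilon)$-stationarity are
\begin{equation}\label{eq:known}
\mathcal O\Big(\frac{L^2\Delta}{\delta\varepsilon^3}\Big)
\qquad\text{and}\qquad
\widetilde{\mathcal O}\Big(\frac{d\,L\Delta}{\delta\varepsilon^2}\Big).
\end{equation}
The first is attained by a subgradient method with momentum \cite{CMO23}. The second is attained by a cutting plane method that also uses function values \cite{DDLPY}. Our goal is to find the true dependence on $d$ for methods that, like the subgradient method, see only gradients.

\subsection{New Complexity Bounds in Terms of the Dimension}

Fix an initial point $\bar x$ and suppose that we know $\Delta,L>0$ such that
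\begin{equation}\label{eq:assumption}
f(\bar x)-f^*\le\Delta,\qquad \|\nabla f(x)\|\le L\ \text{ wherever $\nabla f$ exists in }\ \calS:=\{x:f(x)<f^*+16\Delta\}.
\end{equation}
Such an $L$ exists whenever $f$ has bounded sublevel sets or is globally Lipschitz.

Write $[\omega]$ for the projection of $\omega\in\R$ onto $[-\frac12,\frac12]$, and put $a(\omega):=1-[\omega]$. Our method, $\Mom$, draws independent points $x^0\sim\mathcal N(\bar x,\beta^2I)$ and $v^0\sim\mathcal N(0,I)$. For $k=1,\dots,N$, it draws independent standard exponential variables $s_k,\xi_k$ and sets
\begin{equation}\label{eq:method}
x^k=x^{k-1}+\beta s_kv^{k-1},\qquad u^k=\frac{\eta}{L}\,g(x^k),\qquad v^k=(1-\gamma)\big(v^{k-1}-\tau_ku^k\big).
\end{equation}
The step size $\tau_k$ is the solution of
\begin{equation}\label{eq:rule}
\int_0^{\tau_k}a\big(\ip{u^k}{v^{k-1}-tu^k}\big)\,dt=\xi_k .
\end{equation}
This scalar equation is piecewise quadratic with at most three pieces, and $\frac23\xi_k\le\tau_k\le2\xi_k$. Hence an iteration costs one gradient and $\mathcal O(d)$ operations.

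Given $\varepsilon\in(0,L]$, let $W\ge8$ be the least integer with $W/\sqrt{32\log W}\ge1872\sqrt d\,L/\varepsilon$. Given also an integer $M\ge2\log W$, we use
\begin{equation}\label{eq:parameters}
N=MW,\qquad \gamma=\frac1W,\qquad \eta=\frac1{\sqrt{32\log W}},\qquad \beta=\frac{\eta\Delta}{7dML}.
\end{equation}
We make no attempt to optimize constants. Put $\ell:=\log(2dL/\varepsilon)$.

\begin{theorem}[complexity for the locally Lipschitz case]\label{thm:upper}
Suppose that \eqref{eq:assumption} holds, $\delta>0$, and $0<\varepsilon\le L$. Run $\Mom$ with \eqref{eq:parameters} and $M=\lceil\max\{2\log W,\,53000\Delta/(\delta\varepsilon)\}\rceil$. Let $j$ be an independent uniform index in $\{0,\dots,N-W\}$. Then, with probability at least $3/4$, the points $x^1,\dots,x^N$ lie in $\calS$ and $x^j$ is $(\delta,\varepsilon)$-stationary. The number of gradients is
\[
N=\mathcal O\Big(\frac{\sqrt{d\ell}\,L}{\varepsilon}\Big(\frac{\Delta}{\delta\varepsilon}+\ell\Big)\Big).
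\]
\end{theorem}

For $\Delta\ge\delta\varepsilon$, this improves the second bound in \eqref{eq:known} by the factor $\sqrt d$, up to logarithms. It improves the first whenever $d\ll L^2/\varepsilon^2$. The proof yields a certificate of stationarity that can be checked during the run, so repetition makes the failure probability as small as desired. The next theorem shows that the factor $\sqrt d$ is the right one.

\begin{theorem}[lower bound for methods that see only gradients]\label{thm:lower}
There are universal constants $c,C>0$ with the following property. Let $0<\varepsilon\le L$ and $\Lambda:=\log(L\Delta/(\delta\varepsilon^2))$. Suppose that $\Delta/(\delta\varepsilon)\ge C$ and $\min\{d,L^2/\varepsilon^2\}\ge C\Lambda^3$. Consider any randomized algorithm that makes at most
\[
\frac{c}{\Lambda^{3/2}}\,\min\Big\{\sqrt d,\frac L\varepsilon\Big\}\,\frac{L\Delta}{\delta\varepsilon^2}
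\]
queries to $\nabla f$ and has no other access to $f$. Then there is an $L$-Lipschitz function $f\in C^1(\R^d)$ with $f(0)-f^*\le\Delta$ for which the output is $(\delta,\varepsilon)$-stationary with probability less than $1/2$.
\end{theorem}

No restriction is placed on the memory of the algorithm or on where it queries. Combining Theorems~\ref{thm:upper} and~\ref{thm:lower} with the first bound in \eqref{eq:known}, we find that under the hypotheses of Theorem~\ref{thm:lower} the number of gradients needed without function values is
\[
\widetilde\Theta\Big(\min\Big\{\sqrt d,\frac L\varepsilon\Big\}\,\frac{L\Delta}{\delta\varepsilon^2}\Big).
\]
For $L=\Delta=1$ and $\delta=\varepsilon$, this is $\widetilde\Theta(\min\{\sqrt d\,\varepsilon^{-3},\varepsilon^{-4}\})$.

The method also applies to the class and the stationarity measure of \cite{LZZS}.

\begin{theorem}[complexity for the weakly convex case]\label{thm:weak}
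Suppose that $f$ is $\rho$-weakly convex with $\rho>0$, that \eqref{eq:assumption} holds, and that $0<\varepsilon\le L$. Let $f_\lambda$ be the Moreau envelope with $\lambda=1/(2\rho)$. Run $\Mom$ with \eqref{eq:parameters} and $M=\lceil\max\{2\log W,\,448\rho\Delta/\varepsilon^2\}\rceil$. Let $j$ be an independent uniform index in $\{1,\dots,N\}$. Then $\|\nabla f_\lambda(x^j)\|\le\varepsilon$ with probability at least $3/4$, and
\[
N=\mathcal O\Big(\frac{\sqrt{d\ell}\,L}{\varepsilon}\Big(\frac{\rho\Delta}{\varepsilon^2}+\ell\Big)\Big).
\]
\end{theorem}

This improves on the $\varepsilon^{-4}$ rate of the subgradient method for $d\ll L^2/\varepsilon^2$, at the same cost per iteration. Unlike the rule in \cite{LZZS}, ours needs $L$ and $\Delta$ as inputs. We do not claim optimality in Theorem~\ref{thm:weak}, since cutting plane methods use fewer queries on weakly convex functions, at a higher cost per query.

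\paragraph{Our idea.}
View $(x^k,v^k)$ as a particle whose energy is a multiple of $f(x^k)$ plus $\frac12\|v^k\|^2$. With the choice $\tau_k=\xi_k$, every step would add energy of order $\eta^2$. This is the analogue of the term $\beta_k^2$ in \cite{LZZS}. Under the rule \eqref{eq:rule}, the expected energy gained is essentially at most the entropy gained. Over the whole run the entropy can rise by only $\mathcal O(d\log N)$, plus what the friction $\gamma$ removes. So the iterates stay in a sublevel set, and $\|v^k\|$ is of order $\sqrt d$ on average. A weighted average of $W$ consecutive gradients then telescopes, and its norm is $\widetilde{\mathcal O}(L\sqrt d/W)$ in place of the usual $L/\sqrt W$.

For the lower bound, we hide a path that can be followed only by learning a long sequence of sign vectors, one after another. A query reveals a single sign, and only with small probability. Fine oscillations turn this random oracle into the exact gradient of a $C^1$ function.

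\subsection{Prior Arts}

Zhang et al.\ \cite{ZLJSJ} gave the first dimension-free bound of order $\delta^{-1}\varepsilon^{-3}$. It was extended to standard oracles in \cite{DDLPY,TZS22}. Cutkosky, Mehta, and Orabona \cite{CMO23} obtained it from stochastic gradients alone and proved a matching lower bound for noisy oracles in high dimension. Randomization is needed for dimension-free bounds \cite{JKLSZ}; see also \cite{DY26}. The complexity of Goldstein stationarity is further studied in the recent preprint \cite{Kor26}. We claim no priority for the dimension-free case of Theorem~\ref{thm:lower}. Our contribution is the range $d<L^2/\varepsilon^2$, where the closest earlier result is the cutting plane bound of Davis et al.\ \cite{DDLPY}. For weakly convex functions, Li and Pan \cite{LP26} showed that $\varepsilon^{-4}$ is the optimal dimension-free rate for deterministic methods.

Several of our tools have known origins. Zhang and Cutkosky \cite{ZC24} scaled a momentum step by an exponential variable, so that the expected change of $f$ equals its linearization. Switching rates that depend on $\ip{\nabla f(x)}{v}$ come from piecewise deterministic samplers \cite{BVD18,BFR19}, and velocity jump samplers close to Hamiltonian dynamics appear in \cite{MRZ23}. Randomized Hamiltonian dynamics are used for smooth optimization in \cite{FW25}. The comparison of a path with its time reversal in Lemma~\ref{lem:path} is the integral fluctuation theorem of statistical physics \cite{Cro99,Sei05}. The lower bound draws on hidden paths \cite{Vav93,BM20}, on chains that are revealed at random \cite{ACDFSW}, and on the lamination construction for gradient Young measures \cite{KP91}.

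\subsection{Basic Notions in Nonsmooth Optimization}

Let $\partial f$ be the Clarke subdifferential. It contains $\nabla f(x)$ whenever this gradient exists, which is the case almost everywhere. A point $x$ is $(\delta,\varepsilon)$-stationary if $\dist(0,\partial_\delta f(x))\le\varepsilon$, where $\partial_\delta f(x):=\conv\bigcup_{\|x'-x\|\le\delta}\partial f(x')$.

The function $f$ is $\rho$-weakly convex if $f+\frac\rho2\|\cdot\|^2$ is convex. In that case, put $\lambda=1/(2\rho)$ and $f_\lambda(x):=\min_y\{f(y)+\frac1{2\lambda}\|y-x\|^2\}$. Then $f_\lambda$ is $C^1$, $f^*\le f_\lambda\le f$, and $\nabla f_\lambda(x)\in\partial f(x-\lambda\nabla f_\lambda(x))$; see \cite{DD19}. Since $\partial f+\rho I$ is monotone, it follows that
\begin{equation}\label{eq:moreau}
\nabla f_\lambda\ \text{is $2\rho$-Lipschitz},\qquad \ip{h}{\nabla f_\lambda(x)}\ge\tfrac12\|\nabla f_\lambda(x)\|^2\quad\text{for all }h\in\partial f(x).
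\end{equation}

Let $h:[0,\infty)\to(0,\infty)$ be Borel, bounded, and bounded away from zero. A random time $\tau$ has \emph{rate} $h$ if its density is $h(t)\exp(-\int_0^th)$. By Fubini's theorem, every Borel function $\phi$ of polynomial growth then satisfies
\begin{equation}\label{eq:rate}
\E\,\phi(\tau)=\E\int_0^\tau h(t)\phi(t)\,dt .
\end{equation}

\section{Proofs of the Upper Bounds}

Put $F:=\min\{f,f^*+16\Delta\}$. Define $u(x):=\eta\nabla f(x)/L$ at the points of $\calS$ where $f$ is differentiable, and $u(x):=0$ elsewhere. The function $F$ is $L$-Lipschitz. With
\[
\theta:=\frac{\beta L}{\eta}=\frac{\Delta}{7dM},\qquad U:=\frac F\theta,
\]
we have $\beta\nabla U=u$ almost everywhere and $\|u\|\le\eta\le\frac18$. The parameters also satisfy $\gamma\le\frac18$ and $\gamma N=M\ge\log N$.

In this section we analyze the run of \eqref{eq:method}--\eqref{eq:rule} with $u^k=u(x^k)$. For fixed $(s_k,\tau_k)_{k\le l}$, the map $(x^0,v^0)\mapsto(x^l,v^l)$ is a composition of Borel shears and of $l$ dilations of $v$. It is therefore a bijection that multiplies Lebesgue measure by $(1-\gamma)^{ld}$. In particular, each $(x^k,v^k)$ has a density. Thus, almost surely, this run coincides with the actual one until the first $k\ge1$ with $x^k\notin\calS$.

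Let $\calF_k$ be the $\sigma$-field generated by the first $k$ iterations. Since $\tau_k\le2\xi_k$, the iterates have all moments. Put
\[
q^k:=v^{k-1}-\tau_ku^k,\qquad \omega_k(t):=\ip{u^k}{v^{k-1}-tu^k}.
\]
Given $\calF_{k-1}$ and $s_k$, the time $\tau_k$ has rate $a(\omega_k(\cdot))$.

We need an auxiliary rate $b$ that is close to $1$. Let $\kappa:=8\eta^2\le\frac18$, and let $y$ be the odd function with
\[
y(\omega)=\kappa\big(e^{([\omega]-1/2)/\kappa}-e^{-1/(2\kappa)}\big)\qquad(\omega\ge0).
\]
Set $b:=e^{-y}$ and
\[
A_k:=\int_0^{s_k}\big[\ip{u(x^{k-1}+\beta tv^{k-1})}{v^{k-1}}\big]\,dt-y(\omega_k(0))+\int_0^{\tau_k}(a-b)(\omega_k(t))\,dt ,
\]
where the square brackets denote the projection onto $[-\frac12,\frac12]$. We first bound the sum of the $A_k$, and then compare $A_k$ with the change of energy.

\begin{lemma}[path inequality]\label{lem:path}
Let $p_0$ be the density of $(x^0,v^0)$, and let $\pi$ be a Gaussian density on $\R^{2d}$. Every stopping time $J\in\{1,\dots,N\}$ satisfies
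\[
\E\sum_{k=1}^JA_k\le\E\log p_0(x^0,v^0)-\E\log\pi(x^J,v^J)+\log(3N)+M+\tfrac87Md .
\]
\end{lemma}

\begin{proof}
Fix $l\le N$. The variables $(x^0,v^0,(s_k,\tau_k)_{k\le l})$ have the positive density
\[
\mathcal P=p_0(x^0,v^0)\prod_{k=1}^le^{-s_k}\,a(\omega_k(\tau_k))\,e^{-\int_0^{\tau_k}a(\omega_k(t))\,dt}.
\]
Now generate a path backwards, starting from $(x^l,v^l)\sim\pi$. Given $(x^k,v^k)$, put $q^k=v^k/(1-\gamma)$. Draw $\tau_k$ with rate $t\mapsto b(\ip{u^k}{q^k+tu^k})$, which determines $v^{k-1}$. Then draw $s_k$ with rate $t\mapsto a(\ip{u(x^k-\beta tv^{k-1})}{v^{k-1}})$, which determines $x^{k-1}$. With $u^0:=u(x^0)$, the resulting density of $(x^l,v^l,(s_k,\tau_k)_{k\le l})$ is
\[
\mathcal Q=\pi(x^l,v^l)\prod_{k=1}^lb(\omega_k(0))\,e^{-\int_0^{\tau_k}b(\omega_k(t))\,dt}\;a(\ip{u^{k-1}}{v^{k-1}})\,e^{-\int_0^{s_k}a(\ip{u(x^{k-1}+\beta tv^{k-1})}{v^{k-1}})\,dt}.
\]
Changing variables from $(x^l,v^l)$ to $(x^0,v^0)$ gives $\E e^{\mathcal R_l}=1$, where $e^{\mathcal R_l}:=(1-\gamma)^{ld}\mathcal Q/\mathcal P$. Explicitly,
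\[
\mathcal R_l=ld\log(1-\gamma)+\log\frac{\pi(x^l,v^l)}{p_0(x^0,v^0)}+\sum_{k=1}^lA_k+\sum_{k=1}^l\log\frac{a(\ip{u^{k-1}}{v^{k-1}})}{a(\ip{u^k}{q^k})}.
\]
We have $v^k=(1-\gamma)q^k$, $|[(1-\gamma)\omega]-[\omega]|\le\gamma/2$, and $\frac12\le a\le\frac32$. So the last sum telescopes up to an error of $\gamma$ per term, and its absolute value is at most $\log3+\gamma N$. Finally, $\E e^{\mathcal R_J}\le\sum_l\E e^{\mathcal R_l}=N$, and Jensen's inequality gives $\E\mathcal R_J\le\log N$. The claim follows from $-\log(1-\gamma)\le\frac87\gamma$ and $\gamma N=M$.
\end{proof}

\begin{lemma}[basic recursion]\label{lem:step}
Let $E_k:=U(x^k)-U(x^{k-1})+\frac12\|q^k\|^2-\frac12\|v^{k-1}\|^2$. Then $\E(E_k-A_k\mid\calF_{k-1})\le\gamma$.
\end{lemma}

\begin{proof}
All expectations below are conditional on $\calF_{k-1}$. Since $(x^{k-1},v^{k-1})$ has a density, almost surely $\beta\nabla U=u$ at almost every point of the ray $x^{k-1}+\R_+v^{k-1}$. By \eqref{eq:rate} with rate $1$,
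\[
\E\big(U(x^k)-U(x^{k-1})\big)=\E\int_0^{s_k}\ip{u(x^{k-1}+\beta tv^{k-1})}{v^{k-1}}\,dt=\E\,\omega_k(0).
\]
In the same way, the first term of $A_k$ has expectation $\E\,[\omega_k(0)]$. Also, $\frac12\|q^k\|^2-\frac12\|v^{k-1}\|^2=-\int_0^{\tau_k}\omega_k(t)\,dt$. With $Y(\omega):=\omega-[\omega]+y(\omega)$, we obtain
\[
\E(E_k-A_k)=\E\,Y(\omega_k(0))+\E\int_0^{\tau_k}(-\omega-a+b)\,dt,
\]
where the integrand is evaluated at $\omega=\omega_k(t)$.

The function $Y$ is $C^1$, with $Y'=|y|/\kappa+e^{-1/(2\kappa)}$. Since $\omega_k'(t)=-\|u^k\|^2$, identity \eqref{eq:rate} gives
\[
\E\,Y(\omega_k(0))=\E\Big(Y(\omega_k(\tau_k))+\int_0^{\tau_k}\|u^k\|^2Y'\,dt\Big)=\E\int_0^{\tau_k}\big(aY+\|u^k\|^2Y'\big)\,dt .
\]
Hence $\E(E_k-A_k)=\E\int_0^{\tau_k}\Psi\,dt$, where
\[
\Psi=-[\omega]Y+\|u^k\|^2Y'+e^{-y}-1+y .
\]
We have $[\omega]Y\ge|[\omega]|\,|y|$, $\|u^k\|^2/\kappa\le\frac18$, and $e^{-y}-1+y\le y^2\le|y|/8$. Moreover, $e^{-1/(4\kappa)}=\gamma$. Therefore
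\[
\Psi\le|y|\big(\tfrac14-|[\omega]|\big)+\eta^2\gamma^2 .
\]
The first term can be positive only if $|\omega|<\frac14$, and then $|y|\le\kappa\gamma$. So $\Psi\le3\eta^2\gamma$. Since $\E\tau_k\le2$, the lemma follows.
\end{proof}

\begin{proposition}[control of the trajectory]\label{prop:energy}
With probability at least $7/8$, the points $x^1,\dots,x^N$ lie in $\calS$. Moreover, $V_k:=\E\|v^k\|^2$ satisfies
\begin{equation}\label{eq:kinetic}
\frac{V_N}{2\gamma}+\sum_{k=1}^NV_k\le28dN .
\end{equation}
\end{proposition}

\begin{proof}
Let $J\in\{1,\dots,N\}$ be a stopping time, and put $\Sigma:=\E\sum_{k=1}^J\|v^k\|^2$. Note that $\frac12\|q^k\|^2\ge\frac12\|v^k\|^2+\gamma\|v^k\|^2$ and $\E U(x^0)\le U(\bar x)+\eta\sqrt d$. Summing Lemma~\ref{lem:step} over $k\le J$ gives
\[
\E U(x^J)-U(\bar x)+\tfrac12\E\|v^J\|^2+\gamma\Sigma\le\tfrac58d+M+\E\sum_{k=1}^JA_k .
\]
We apply Lemma~\ref{lem:path} with $\pi=\mathcal N(\bar x,4\beta^2N^2I)\otimes\mathcal N(0,2I)$. By the Cauchy--Schwarz inequality and $\E s_k^2=2$, we have $\E\|x^J-\bar x\|^2\le2N\beta^2(3d+2\Sigma)$. Consequently,
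\[
\E\log p_0(x^0,v^0)-\E\log\pi(x^J,v^J)\le d\big(\log N+\tfrac32\log2-1\big)+\frac{3d+2\Sigma}{4N}+\tfrac14\E\|v^J\|^2 .
\]
Using $1/N\le\gamma\le\frac18$ and collecting terms, we find
\[
\E U(x^J)-U(\bar x)+\tfrac14\E\|v^J\|^2+\tfrac\gamma2\Sigma\le d(3\log N+4M)\le7dM=\Delta/\theta .
\]
Since $F(\bar x)\le f^*+\Delta$, this implies
\[
\E\big(F(x^J)-f^*\big)+\theta\big(\tfrac14\E\|v^J\|^2+\tfrac\gamma2\Sigma\big)\le2\Delta .
\]
The choice $J=N$ yields \eqref{eq:kinetic}. Next, let $J$ be the first $k\ge1$ with $x^k\notin\calS$, or $N$ if there is none. Outside $\calS$ we have $F-f^*=16\Delta$, so the run leaves $\calS$ with probability at most $1/8$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}

Put $\gamma':=\gamma/(1-\gamma)\le\frac87\gamma$. The update \eqref{eq:method} reads
\begin{equation}\label{eq:telescope}
\tau_ku^k=v^{k-1}-v^k-\gamma'v^k .
\end{equation}
The index $j$ takes at least $N/2$ values. So \eqref{eq:kinetic} and $V_0=d$ give $\E\|v^{j+i}\|\le8\sqrt d$ for $0\le i\le W$. With all sums taken over $j<k\le j+W$, it follows that
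\[
\E\Big\|\sum\tau_ku^k\Big\|\le\big(2+\tfrac87\big)\,8\sqrt d\le26\sqrt d,\qquad \E\sum\|x^k-x^{k-1}\|\le8\beta W\sqrt d .
\]
By Markov's inequality, each of these two random variables exceeds $24$ times its bound with probability at most $1/24$. By Chebyshev's inequality, $\sum\tau_k\ge\frac23\sum\xi_k\ge W/3$ except with probability $4/W\le1/24$.

Together with Proposition~\ref{prop:energy}, this shows that with probability at least $3/4$ the run stays in $\calS$ and
\[
\Big\|\frac{\sum\tau_k\nabla f(x^k)}{\sum\tau_k}\Big\|\le\frac{1872\sqrt d\,L}{\eta W}\le\varepsilon,\qquad
\sum\|x^k-x^{k-1}\|\le\frac{28\,\eta W\Delta}{\sqrt d\,ML}\le\delta .
\]
In the last step we used $\eta W\le1873\sqrt d\,L/\varepsilon$, which follows from the minimality of $W$. These two inequalities certify that $x^j$ is $(\delta,\varepsilon)$-stationary. The bound on $N$ follows from $W=\mathcal O(\sqrt{d\ell}\,L/\varepsilon)$. \qed

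\subsection{Proof of Theorem~\ref{thm:weak}}

Let $\psi:=f_\lambda-f^*\ge0$. By \eqref{eq:moreau}, $\|\nabla\psi\|^2\le4\rho\psi$. Put
\[
p_k:=\E\ip{v^k}{\nabla\psi(x^k)},\qquad z_k:=\E\psi(x^k),\qquad I_k:=\E\,\tau_k\ip{u^k}{\nabla\psi(x^k)} .
\]
Then $p_0=0$ and $z_0\le\Delta+\rho\beta^2d$. The Lipschitz continuity of $\nabla\psi$ and \eqref{eq:telescope} give
\[
I_k\le p_{k-1}-(1+\gamma')p_k+2\rho\beta V_{k-1},\qquad -p_{k-1}\le\frac{z_{k-1}-z_k}{\beta}+2\rho\beta V_{k-1}.
\]
Moreover, by Young's inequality,
\[
-(1+\gamma')p_N\le(1+\gamma')\sqrt{4\rho z_NV_N}\le\frac{\gamma'z_N}{\beta}+\frac{8\rho\beta V_N}{7\gamma}.
\]
Summing these inequalities and using \eqref{eq:kinetic}, we obtain
\[
\sum_{k=1}^NI_k\le\frac{\gamma'z_0}{\beta}+\frac{16}7\rho\beta\Big(\frac{V_N}{2\gamma}+\sum_{k=0}^{N-1}V_k\Big)\le\frac{8\gamma\Delta}{7\beta}+65\rho\beta dN .
\]
On the other hand, \eqref{eq:moreau} and $\tau_k\ge\frac23\xi_k$ imply $I_k\ge\frac{\eta}{3L}\E\big(\|\nabla f_\lambda(x^k)\|^2\mathbf 1_{\calS}(x^k)\big)$. Substituting \eqref{eq:parameters} yields
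\[
\E\big(\|\nabla f_\lambda(x^j)\|^2\mathbf 1_{\calS}(x^j)\big)\le\frac{24dL^2}{\eta^2W^2}+\frac{28\rho\Delta}{M}\le\frac{\varepsilon^2}8 .
\]
Markov's inequality and Proposition~\ref{prop:energy} complete the proof. \qed

\section{Proof of the Lower Bound}

A \emph{sampled oracle} for $F\in C^1(\R^d)$ answers a query $x$ by $G(x,I)$. Here $I$ is a fresh random index from a fixed law on a finite set, each $G(\cdot,i)$ is bounded and uniformly continuous, and $\E G(x,I)=\nabla F(x)$. We first show that exact gradients can imitate a sampled oracle. We then construct a hard sampled oracle.

\subsection{From Sampled Gradients to Exact Gradients}

\begin{lemma}[lamination]\label{lem:laminate}
Let $\mu$ be a finitely supported probability measure on $\R^d$ with mean $\bar h$. Let $\Omega$ be a bounded open set, and let $\zeta>0$. There is $\phi\in C_c^\infty(\Omega)$ such that $\bar h+\nabla\phi$ is everywhere within $\zeta$ of $\conv\operatorname{supp}\mu$, and equals each atom $h$ on an open subset of $\Omega$ of volume at least $(1-\zeta)\mu(h)|\Omega|$.
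\end{lemma}

\begin{proof}
We use induction on the number of atoms. For one atom, take $\phi=0$. Otherwise, choose an atom $h$ that is an extreme point of the convex hull, and write $\mu=p\delta_h+(1-p)\mu'$. The mean $h'$ of $\mu'$ differs from $h$.

Let $\Theta$ be a smooth $1$-periodic function with $-p\le\Theta'\le1-p$, such that $\Theta'$ equals $1-p$ and $-p$ on intervals of lengths close to $p$ and $1-p$, respectively. Let $\chi\in C_c^\infty(\Omega)$ take values in $[0,1]$ and equal $1$ on an open set of nearly full volume. Put $\phi_1(x):=\nu\chi(x)\Theta(\ip{h-h'}{x}/\nu)$. Then $\bar h+\nabla\phi_1$ is within $\mathcal O(\nu)$ of the segment $[h,h']$. For small $\nu$, it equals $h$ and $h'$ on open sets of volumes close to $p|\Omega|$ and $(1-p)|\Omega|$. Add to $\phi_1$ the function that the induction hypothesis provides for $\mu'$ on the second of these sets.
\end{proof}

\begin{lemma}[imitation]\label{lem:imitate}
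Let $\mathcal A$ be a randomized algorithm that makes $N$ gradient queries, and let $\zeta>0$. There is a randomized algorithm $\mathcal A'$ that makes at most $N$ queries to a sampled oracle and has the following property. For every $F$ with sampled oracle $G$, there is a random $f\in C^1(\R^d)$ such that, for all $x$,
\[
|f(x)-F(x)|\le\zeta,\qquad \dist\big(\nabla f(x),\conv\{G(x,i)\}_i\big)\le\zeta,
\]
and the laws of the outputs of $\mathcal A$ on $f$ and of $\mathcal A'$ on $G$ differ by at most $\zeta$ in total variation.
\end{lemma}

\begin{proof}
The algorithm $\mathcal A'$ runs $\mathcal A$. It answers a repeated query as it did before. It answers a new query $x$ by rounding each coordinate of $G(x,I)$, independently and without bias, to an adjacent multiple of $\zeta/(4\sqrt d)$. The law $\mu_x$ of this answer has mean $\nabla F(x)$, is supported in a finite set that does not depend on $x$, and is uniformly continuous in $x$ in total variation.

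Let $\zeta':=\zeta/(3N+4)$, and fix an integer $B\ge3d/\zeta'$. Partition $\R^d$ into cubes of side $r$, and shift the partition by a uniformly random multiple of $(r/B)(1,\dots,1)$. The \emph{core} of a cube is the set of its points at distance more than $r/B$ from its boundary. A fixed point misses the cores with probability at most $\zeta'$. The run of $\mathcal A'$ on $G$ does not depend on $r$ or on the shift. Hence, for small $r$, its distinct queries lie in the cores of distinct cubes, except with probability $(N+1)\zeta'$.

Consider a cube with center $z$. Let $\phi$ be the periodic extension of the function given by Lemma~\ref{lem:laminate} for $\mu_z$, $(0,1)^d$, and $\zeta'$. Let $\chi$ be a smooth cutoff with values in $[0,1]$ that equals $1$ on the core and vanishes near the boundary, with $\|\nabla\chi\|\le C_{B,d}/r$. On this cube, define
\[
f(x):=F(x)+\chi(x)\Big(F(z)+\ip{\nabla F(z)}{x-z}-F(x)+\nu\,\phi(x/\nu+X)\Big).
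\]
Here $X$ is uniform on $[0,1]^d$ and independent across cubes, and $\nu>0$ may depend on the cube.

The gradient of $f$ is a convex combination of $\nabla F(x)$ and $\nabla F(z)+\nabla\phi(x/\nu+X)$, plus $\nabla\chi$ times the large bracket. The bracket is $o(r)+\mathcal O(\nu)$, with the first term uniform over the cubes. So the two required bounds hold if $r$, and then $\nu$, are small enough.

For $x$ in the core, the law of $\nabla f(x)$ is within $\zeta'$ of $\mu_z$. For small $r$, it is thus within $2\zeta'$ of $\mu_x$. Given the shift, gradients in different cubes are independent. We can therefore couple the two runs, query by query, so that they differ with probability at most $(N+1)\zeta'+2N\zeta'\le\zeta$.
\end{proof}

\subsection{The Hard Instance}

Fix an integer $k\ge1$, a positive multiple $m$ of $8$, and a number $n\ge\max\{\sqrt m,k^{3/2}\}$. Suppose that $d\ge1+(6k+10)m$. We split the coordinates into a \emph{clock} $t$ with basis vector $e_0$, $6(k+1)$ \emph{key blocks} of dimension $m$, and four \emph{spare blocks} of dimension $m$. Any remaining coordinates are unused. The letter $C$ denotes universal constants, and $\delta_0\in(0,\frac1{100}]$ is a universal constant chosen below.

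The function will decrease along the clock only at points that are close to certain hidden keys. At all other points, descent leads either backwards along the clock or towards a key. The valley must become very deep while its walls keep a moderate slope. For this reason we spread its depth over keys of many scales.

\paragraph{The schedule.}
Walk around the complete binary tree of height $k$ in depth-first order, starting and ending at the root and traversing each edge twice. Number the successive visits to nodes by $s=1,\dots,S$, where $S=2^{k+2}-3$. The \emph{level} of a visit is the height of its node, with leaves at height $0$. Its \emph{scale} is $R_s:=2^{\text{level}}$. Consecutive scales differ by a factor of $2$.

Put $T_s:=R_1+\dots+R_s$ and $J_s:=[T_{s-1},T_s]$, with $T_0=0$. Also put $J_0:=(-\infty,0]$ and $R_0:=R_1$. The visits within a subtree of height $j$ take total time $(3j+1)2^j$.

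We define continuous \emph{loads} $D_0,\dots,D_S$ as functions of $t$. Let $D_0(t):=\min\{t,0\}$. The other loads vanish on $J_0$, are affine on each $J_s$, and are constant after $T_S$. On $J_s$, only the loads in a set $\mathcal C(s)$ change, as follows.
\begin{itemize}
\item If $s$ is the first visit to its node, then $\mathcal C(s)=\{s\}$, and $D_s$ rises from $0$ to $R_s$.
\item Otherwise, let $s'$ be the previous visit to the same node. Then $\mathcal C(s)=\{s,s-1,s'\}$. The loads $D_{s-1}$ and $D_{s'}$ fall to $0$, and $D_s$ rises from $0$ to $R_s$ plus their former values.
\end{itemize}
Thus $\sum_aD_a(t)=\min\{t,T_S\}$, and $D_s$ is the only load that increases on $J_s$. By induction, the nonzero loads at time $T_s$ belong to the latest visits to the current node and to its ancestors. Each of them is at most the time spent in the subtree of its node. Hence
\begin{equation}\label{eq:loads}
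0\le D_a\le(3k+1)R_a\quad(a\ge1),\qquad \sum_a|D_a'|\le2(3k+1).
\end{equation}
Let $\bar D_a(t)$ be the average of $D_a$ over $[t-\delta_0,t+\delta_0]$. With $\mathcal C(0):=\{0\}$ and $\mathcal C(-1)=\mathcal C(S+1):=\emptyset$, define
\[
\mathcal K(s):=\big(\mathcal C(s-1)\cup\mathcal C(s)\cup\mathcal C(s+1)\big)\setminus\{0\}\qquad(0\le s\le S).
\]
This set has at most nine elements. Each $a\in\mathcal K(s)$ satisfies $a\le s+1$ and $R_a\le2R_s$.

Let $\chi_s(t)\in[0,1]$ be smooth, equal to $1$ within distance $R_s/16$ of $J_s$, and equal to $0$ beyond distance $R_s/8$, with $|\chi_s'|\le C/R_s$. On any \emph{window} $[t-2\delta_0,t+2\delta_0]$, at most two of the $\chi_s$ are not identically zero, and their indices are consecutive. We call these indices \emph{active}.

\paragraph{The keys.}
Each level has six key blocks, and the visits of that level are assigned to them cyclically. Write $x^{[a]}$ for the block of $x$ assigned to visit $a$. We use the following property.
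\begin{itemize}
\item[($*$)] On any window, the visits $a\ge1$ that have a nonzero load, or that lie in $\mathcal K(s)$ for an active $s$, are assigned to distinct blocks.
\end{itemize}
To see this, suppose that the window is centered in $J_s$, taking $s=S$ if the center lies beyond $T_S$. Each such visit either lies in $[s-2,s+2]$ or is the last visit of its level before $s-2$. So at most six consecutive visits of each level are involved.

Let $\sigma^1,\dots,\sigma^S$ be independent and uniform in $\{\pm1\}^m$. The \emph{key} of visit $a$ is $w_a:=R_a\sigma^a/\sqrt m$. Put $r_a(x):=\|x^{[a]}-w_a\|/R_a$ and $r_0:=0$. We say that $x$ \emph{hits} $a$ if $r_a(x)<\frac12$.

Fix a smooth nonincreasing function $\varpi$ that equals $1$ on $(-\infty,0.4]$ and $0$ on $[0.5,\infty)$, and let $q(z):=z^2/(1+z^2)$. Define
\[
P_a:=\varpi(r_a+0.2),\qquad H_a:=\varpi(r_a),\qquad Q_a(x):=\frac1m\sum_{i=1}^mq\Big(\frac{\sqrt m\,x_i^{[a]}}{R_a}-\sigma_i^a\Big).
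\]
For $y\in\R^m$, let $\Gamma(y):=\sqrt{1+\dist^2(y,[-m^{-1/2},m^{-1/2}]^m)}-1$. This function is convex and $1$-Lipschitz, and its gradient is Lipschitz.

\paragraph{The function.}
Set
\begin{equation}\label{eq:hard}
F(x):=\alpha\Big(t-2\sum_{a=0}^S\bar D_a(t)P_a(x)\Big)-\sum_{s=0}^S\chi_s(t)H_s(x)\sum_{a\in\mathcal K(s)}R_a\big(3-Q_a(x)\big)+\sum_bR_b\,\Gamma(x^b/R_b).
\end{equation}
The last sum runs over the key blocks $x^b$, and $R_b$ is the scale of the level of block $b$. The $t$-derivative of the middle term is bounded in absolute value by a universal constant $C_1$. We take $\alpha:=C_1+1$.

\paragraph{The oracle.}
Let $\vartheta(z):=\frac12(q(z-1)-q(z+1))$. Then $|\vartheta|\le\frac12$, and $q(z-\sigma)-\sigma\vartheta(z)$ does not depend on $\sigma\in\{\pm1\}$.

For $0\le s<S$, abbreviate $\sigma=\sigma^{s+1}$, $R=R_{s+1}$, and $z_i=\sqrt m\,x_i^{[s+1]}/R$. Let $e_i$ be the basis of the block of visit $s+1$. Two spare blocks serve the even $s$, and the other two serve the odd $s$. Let $e_i'$ and $e_i''$ be the bases of the two that serve $s$. Define
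\begin{equation}\label{eq:noise}
Z_{s,i}:=\frac{\chi_sH_s\vartheta'(z_i)}{\sqrt m}\,(\sigma_ie_i-e_i')+\frac{R\chi_s'H_s\vartheta(z_i)}{m}\,(\sigma_ie_0-\sqrt m\,e_i'')+\frac{R\chi_s}{m}\Big(\sigma_i\vartheta(z_i)-\frac12\Big)\nabla H_s .
\end{equation}
The $s$-th summand of the middle term of \eqref{eq:hard}, taken with its sign, depends on $\sigma^{s+1}$ only through $\chi_sH_s\frac Rm\sum_i\sigma_i\vartheta(z_i)$. Therefore:
\begin{itemize}
\item[($**$)] The gradient of this summand minus $\sum_iZ_{s,i}$ does not depend on $\sigma^{s+1}$. The vector $Z_{s,i}$ depends on $\sigma^{s+1}$ only through $\sigma_i^{s+1}$.
\end{itemize}
Let $p:=\sqrt m/n\le1$. The index $I$ equals each $i\in\{1,\dots,m\}$ with probability $p/m$, and equals $0$ otherwise. The sampled oracle is
\[
G(x,I):=\nabla F(x)+\sum_{s=0}^{S-1}\sum_{i=1}^m\Big(\frac mp\mathbf 1_{\{I=i\}}-1\Big)Z_{s,i}(x).
\]
It is unbiased and Lipschitz in $x$.

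\subsection{Properties of the Hard Instance}

\begin{lemma}[size]\label{lem:size}
There is a universal $C_0\ge1$ such that $\|G\|\le C_0n$ and $F(0)-\inf F\le C_0k2^k$.
\end{lemma}

\begin{proof}
At any time, $\mathcal O(k)$ loads are nonzero, and they belong to distinct blocks. Since $\|\nabla P_a\|\le C/R_a$, the first term of \eqref{eq:hard} has gradient $\mathcal O(k^{3/2})$ by \eqref{eq:loads}. The other two terms have gradients $\mathcal O(1)$ and $\mathcal O(\sqrt k)$. Also $\|Z_{s,i}\|\le C/\sqrt m$, so $\|G-\nabla F\|\le C(\sqrt m/p+\sqrt m)\le2Cn$.

For the second claim, the first term of \eqref{eq:hard} is at least $\alpha(t-2\min\{t,T_S\})\ge-\alpha(3k+1)2^k$. The second is at least $-C2^k$, and the third is nonnegative. Finally, $F(0)\le\alpha$.
\end{proof}

The next lemma holds for every value of the index $i$, and not merely on average. This is what allows us to apply Lemma~\ref{lem:imitate}, and it is the purpose of the spare blocks.

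\begin{lemma}[absence of stationary points]\label{lem:descent}
There are universal $\delta_0,c_0\in(0,1]$ with the following property. If $x$ does not hit $S$, then some $w$ with $\|w\|\le2$ satisfies $\ip{G(x',i)}{w}\le-c_0$ for all $i$ and all $x'$ with $\|x'-x\|\le\delta_0$.
\end{lemma}

\begin{proof}
We will choose a unit vector $w$ that lies along the clock or in one key block. We then extend it to the spare blocks as follows. For each active $s<S$, the components along $e_i'$ and $e_i''$ are $\sigma_i^{s+1}w_i^{[s+1]}$ and $\sigma_i^{s+1}\ip{w}{e_0}/\sqrt m$. Active indices have different parities, so this is well defined. The extended vector has norm at most $\sqrt3$ and is orthogonal to the first two terms of \eqref{eq:noise}.

Our choice will satisfy $\ip{\nabla H_s(x')}{w}\ge0$ for all active $s$. Since $-1\le\sigma_i\vartheta-\frac12\le0$, it then follows that
\begin{equation}\label{eq:compare}
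\ip{G(x',i)}{w}\le\ip{\nabla F(x')}{w}+\sum_{s<S}R_{s+1}\chi_s\ip{\nabla H_s(x')}{w}.
\end{equation}
Let $\mathcal J$ be the set of $s\in\{0,\dots,S\}$ for which $J_s$ meets the window centered at the clock of $x$. Call the set of all $x'$ under consideration \emph{the ball}. Each $r_a$ changes by at most $0.01$ between $x$ and $x'$.

\emph{Case 1: $r_s(x)\ge0.35$ for all $s\in\mathcal J$.} On the ball, $P_s=0$ for $s\in\mathcal J$, and $\bar D_a'\le0$ for $a\notin\mathcal J$. Hence $\partial_tF\ge\alpha-C_1=1$, and we take $w=-e_0$.

In the remaining cases, fix $s\in\mathcal J$ with $r_s(x)<0.35$. Then $\chi_s=H_s=1$ on the ball.

\emph{Case 2: $r_a(x)\le0.1$ for all $a\in\mathcal K(s)$.} Since $x$ does not hit $S$, we have $s\le S-2$. The window thus lies before $T_S$, and $\sum_a\bar D_a'=1$ on the ball. Every $a$ with $\bar D_a'\ne0$ there belongs to $\mathcal K(s)\cup\{0\}$, so it has $P_a=1$ on the ball. Hence $\partial_tF\le-\alpha+C_1=-1$, and we take $w=e_0$.

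\emph{Case 3: $r_a(x)>0.1$ for some $a\in\mathcal K(s)$.} Let $w$ be the unit vector in the block of $a$ that points from $x^{[a]}$ to $w_a$. By ($*$), on the ball $F$ depends on this block only through $P_a$, $H_a$, $Q_a$, and $\Gamma$.

The vectors $\nabla P_a(x')$ and $\nabla H_a(x')$ are nonnegative multiples of $w_a-x'^{[a]}$, so their inner products with $w$ are nonnegative. The term with $\nabla P_a$ therefore contributes at most $0$ to \eqref{eq:compare}. So do the terms with $\nabla H_a$ taken together, because $3-Q\ge2$ and $a+1\in\mathcal K(a)$ when $a<S$. What remains is
\[
\ip{\nu\,R_a\nabla Q_a(x')+\nabla\Gamma(y)}{w},\qquad y:=x'^{[a]}/R_a,
\]
where the coefficient $\nu$ lies in $[1,2]$. The two gradients $R_a\nabla Q_a$ and $\nabla\Gamma$ have norm at most $1$.

Put $h:=y-\sigma^a/\sqrt m$, so that $\|h\|\ge0.09$. We have $zq'(z)\ge0$ for all $z$, and $zq'(z)\ge2z^2/289$ for $|z|\le4$. Also, $\Gamma$ is convex and vanishes at $\sigma^a/\sqrt m$. Consequently,
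\[
\ip{R_a\nabla Q_a(x')}{h}\ge\frac2{289}\sum_{|h_i|\le4/\sqrt m}h_i^2,\qquad
\ip{\nabla\Gamma(y)}{h}\ge\Gamma(y)\ge\Big(1+\frac14\sum_{|h_i|>4/\sqrt m}h_i^2\Big)^{1/2}-1 .
\]
One of the two sums is at least $\|h\|^2/2$. So the two inner products are nonnegative and add up to at least $c_1\|h\|$, for a universal $c_1>0$. Since $\|w+h/\|h\|\|\le20\delta_0$, the right side of \eqref{eq:compare} is at most $-c_1+60\delta_0$. We take $\delta_0:=\min\{\frac1{100},\frac{c_1}{120}\}$ and $c_0:=\min\{1,\frac{c_1}2\}$.
\end{proof}

\begin{lemma}[slow progress]\label{lem:progress}
If a randomized algorithm makes $N\le2^k\sqrt m\,n/64$ queries to $G$, then its output hits $S$ with probability at most $\frac18+S(N+1)e^{-m/13}$.
\end{lemma}

\begin{proof}
Start in phase $0$, and pass to the next phase after every $m/8$ queries with $I\ne0$, up to phase $S$. In phase $s$, reveal to the algorithm all of $\sigma^1,\dots,\sigma^s$, all indices drawn so far, and the entries $\sigma_I^{s+1}$ for the nonzero indices $I$ drawn in this phase.

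Consider a modified oracle that, in phase $s$, replaces $P_a$ and $H_a$ by $0$ for all $a>s$. Its answer agrees with that of $G$ unless the query hits some $a>s$. Since $\mathcal K(s')\subset\{1,\dots,s'+1\}$ for every $s'$, property ($**$) shows that the modified answer is determined by the query and the revealed information, including the new pair $(I,\sigma_I^{s+1})$.

In the modified run, at each query and at the output, every $\sigma^a$ with $a>s$ thus has at least $7m/8$ entries that are conditionally independent and uniform. To hit $a$, a point must have $\sigma_i^ax_i^{[a]}\le0$ for fewer than $m/4$ indices $i$, because each such index contributes at least $1/m$ to $r_a^2$. By Hoeffding's inequality, this has conditional probability at most $e^{-9m/112}\le e^{-m/13}$. Hence, except with probability $S(N+1)e^{-m/13}$, the two runs agree and the output hits no $a$ beyond the final phase.

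Reaching phase $S$ requires $Sm/8$ nonzero indices. Their expected number is $Np\le2^km/64\le Sm/64$, so this happens with probability at most $1/8$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

Put $\varepsilon_0:=c_0/5$. Let $k$ be the largest integer with
\[
2C_0k2^k\le\varepsilon_0\delta_0\,\frac{\Delta}{\delta\varepsilon},\qquad\text{and let}\qquad n:=\frac{\varepsilon_0L}{2C_0\varepsilon}.
\]
Let $m$ be the largest multiple of $8$ with $m\le n^2$ and $1+(6k+10)m\le d$. If the constant $C$ in the theorem is large enough, then $1\le k\le2\Lambda$ and $n\ge k^{3/2}$. Moreover, for a universal $c'>0$,
\[
2^k\ge\frac{c'\Delta}{\delta\varepsilon\Lambda},\qquad m\ge\frac{c'\min\{d,L^2/\varepsilon^2\}}{\Lambda}\ge c'C\Lambda^2 .
\]
For small $c$, the query budget $N$ in the theorem is therefore at most $2^k\sqrt m\,n/64$. Since $\log(S(N+1))=\mathcal O(\Lambda)$, we also have $S(N+1)e^{-m/13}\le\frac18$ for large $C$.

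We give the algorithm a function of the form $x\mapsto\frac{\delta\varepsilon}{\delta_0\varepsilon_0}f(\delta_0x/\delta)$. Its task is then to find a $(\delta_0,\varepsilon_0)$-stationary point of $f$ from $N$ gradients of $f$. Apply Lemma~\ref{lem:imitate} with $\zeta=\min\{c_0/4,1/8\}$ to this algorithm and to the random instance \eqref{eq:hard}. By Lemma~\ref{lem:size}, the resulting $f$ is $2C_0n$-Lipschitz, and $f(0)-\inf f\le2C_0k2^k$. So the rescaled function is $L$-Lipschitz and has initial gap at most $\Delta$.

If $x$ does not hit $S$, then Lemma~\ref{lem:descent} gives $\ip{\nabla f(x')}{w}\le-c_0/2$ for all $x'$ within distance $\delta_0$ of $x$. Hence $\dist(0,\partial_{\delta_0}f(x))\ge c_0/4>\varepsilon_0$. By Lemmas~\ref{lem:imitate} and~\ref{lem:progress}, the output hits $S$ with probability at most $3/8$. The algorithm therefore succeeds with probability at most $3/8$ on some realization of $f$. \qed

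\section{Conclusion and Discussion}

We showed that a scalar step size rule keeps a momentum subgradient method inside a sublevel set of a locally Lipschitz function with constant probability, and that the method finds a Goldstein stationary point with $\widetilde{\mathcal O}(\sqrt d\,L\Delta\,\delta^{-1}\varepsilon^{-2})$ gradients when $\Delta\ge\delta\varepsilon$. In the range of Theorem~\ref{thm:lower} with $d\le L^2/\varepsilon^2$, no algorithm that sees only gradients improves this by more than logarithmic factors.

Two cases remain open. First, our lower bound does not cover algorithms that also use function values, since finite differences would see through the oscillations of Lemma~\ref{lem:imitate}. We do not know whether such algorithms can beat Theorem~\ref{thm:upper} for general Lipschitz functions. Second, the lower bound says nothing about dimensions below the polylogarithmic threshold.

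\end{document}
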